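# A Randomized 4/3-Competitive Algorithm for the Online Removable Knapsack Problem with Unweighted Items

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study the online removable knapsack problem in which the value of every item equals its size. For integer sizes and capacity $N$, Fujiwara, Hanji, and Yamamoto determined the best deterministic competitive ratio, which tends to the golden ratio as $N$ grows. For randomized algorithms, the best upper bound known for arbitrary sizes has been $10/7$, due to Han, Kawase, and Makino. We give a randomized algorithm with competitive ratio at most $4/3$ against an oblivious adversary. The guarantee holds for every $N$ and also for real sizes. It is strictly better than the deterministic optimum for $N=7$ and for all $N\ge 9$. For real sizes, the optimal randomized ratio is now known to lie between about $1.27$ and $4/3$.

**key words:** online algorithm, knapsack problem, randomized algorithm, competitive analysis.

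## 1. Introduction

The online removable knapsack problem was introduced by Iwama and Taketomi [2]. Items are presented one at a time to a player who owns a knapsack of fixed capacity. The player may pack the current item and may throw away packed items free of charge, but a rejected or discarded item never returns. We consider *unweighted* items, so the goal is to end with the knapsack as full as possible.

The competitive ratio of an algorithm is the worst-case ratio of the offline optimum to the algorithm's gain. Let $\Phi=(\sqrt5-1)/2$. For arbitrary sizes, the best deterministic ratio is $1/\Phi\approx1.618$ [2]. Fujiwara, Hanji, and Yamamoto refined this result for integer sizes.

**Theorem 1.** ([1]) *For integer-sized unweighted items and capacity $N$, the best competitive ratio of a deterministic algorithm is*
$$R^{\rm det}_N=\max\left\{\frac{N}{\lceil N\Phi\rceil+1},\ \min\left\{\frac{N}{\lceil N\Phi\rceil},\ \frac{\lceil N\Phi\rceil}{N-\lceil N\Phi\rceil+1}\right\}\right\}.$$

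Theorem 1 is exact, so a better ratio requires a larger class of algorithms. We allow randomization. Han, Kawase, and Makino [3] gave a randomized $10/7$-competitive algorithm for arbitrary sizes and a lower bound of $5/4$. Gehnen, Güven, Hächler, Komm, and Královič [4] recently raised the lower bound to about $1.27$. To our knowledge, the upper bound $10/7\approx1.429$ has not been improved.

### 1.1 Our Contribution

Our main result is the following.

**Theorem 2.** *For the online removable knapsack problem with unweighted items, there is a randomized algorithm $MIX$ such that*
$$\mathbb E[MIX(\sigma)]\ge\tfrac34\,OPT(\sigma)$$
*for every input $\sigma$ fixed in advance. This holds for arbitrary real sizes, and hence for integer sizes with any capacity $N$.*

Theorem 2 is proved as Lemma 2 in Section 4. It removes about 60% of the gap between the bounds of [3] and [4]. It also gives the following comparison with Theorem 1, where $R^{\rm rand}_N$ is the best randomized ratio for capacity $N$.

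**Corollary 1.** *For $N=7$ and every $N\ge9$, we have $R^{\rm rand}_N\le 4/3<R^{\rm det}_N$.*

*Proof.* For $N\ge16$, Theorem 1 gives $R^{\rm det}_N>N/(N\Phi+2)>4/3$. Table 1 covers the other cases. □

**Table 1.** Values of $R^{\rm det}_N$.

| $N$ | 7 | 9 | 10 | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|
| $R^{\rm det}_N$ | 7/5 | 3/2 | 10/7 | 7/5 | 3/2 | 13/9 | 3/2 | 3/2 |

We do not determine the optimal randomized ratio. For comparison, Section 3 gives a lower bound for finite $N$. It does not improve on [4] in the limit.

### 1.2 Related Works

The closest work is the algorithm of [3], which uses one random bit. Böckenhauer, Frei, and Rossmanith [5] studied the problem with advice. They obtained ratio $\sqrt2$ with one advice bit and $4/3$ with two. Their two-bit algorithm lets an oracle select one of four strategies. These keep, among other things, the largest item, the smallest items, or the smallest item above half the capacity. Our size thresholds and our four groups resemble theirs. However, an advice algorithm needs only its best strategy to succeed, whereas we need the average to succeed, so their result does not imply Theorem 2.

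We also use two ideas from [2]: using small items as filler, and keeping the smaller of two conflicting items in the hope of a partner.

Several other variants have been studied. Gehnen and Stocker [6] gave a randomized $4/3$-competitive algorithm for the different problem in which each item may be packed any number of times. Deterministic algorithms that may recover a limited number of discarded items are analyzed in [7] and [8].

## 2. Preliminaries

### 2.1 Problem Statement

An input $\sigma$ is a finite sequence of items, each of positive size at most the capacity. We write $|u|$ for the size of an item and $|C|$ for the total size of a set. A set is *feasible* if its size is at most the capacity. Two items *fit* if they form a feasible set, and *conflict* otherwise.

When $u$ arrives, a set is *available* if it is a feasible subset of the current knapsack together with $u$. The player must choose an available set as the new knapsack. When we order items by size, ties are broken by arrival time.

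### 2.2 Evaluation of Algorithms

Let $ALG(\sigma)$ be the size of the final knapsack, and let $OPT(\sigma)$ be the largest size of a feasible subset of $\sigma$. The competitive ratio of a randomized algorithm is
$$R_{ALG}=\sup_\sigma\frac{OPT(\sigma)}{\mathbb E[ALG(\sigma)]}.$$
The input does not depend on the random choices; that is, the adversary is oblivious. No additive constant is allowed. We define $R_N^{\rm rand}$ as the infimum of $R_{ALG}$ for integer sizes and capacity $N$.

## 3. Lower Bound

We use the familiar pattern of pairwise conflicting items followed by the complement of one of them; see [2], [3], [5].

**Lemma 1.** *Let $\ell,L$ be integers with $N/2+1\le\ell\le L<N$, and put*
$$\Gamma=\frac{2\ell-N-1}{\ell-1}+\sum_{y=\ell}^{L-1}\frac1{N-y}.$$
*If $\Gamma\le1$, then $R_N^{\rm rand}\ge1+\Gamma(N-L)/L$.*

*Proof.* Take an algorithm with ratio $1/\rho$. Let $m=N-\ell+1$, and present the pairwise conflicting sizes $m,\ell,\ell+1,\dots,L$. Let $Z$ be the size then held, replaced by $m$ if the knapsack is empty. Put $V=\mathbb E[Z]$ and $F(y)=\Pr[Z\le y]$. The input may end here, so $V\ge\rho L$.

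For $y\in\{m,\ell,\dots,L-1\}$, one more item of size $N-y$ makes the optimum $N$. The algorithm then gains at most $Z+N-y$ if $Z\le y$, and at most $Z$ otherwise. Hence $F(y)\ge(\rho N-V)/(N-y)$, and
$$V=L-(\ell-m)F(m)-\sum_{y=\ell}^{L-1}F(y)\le L-\Gamma(\rho N-V).$$
Therefore $L\ge(1-\Gamma)V+\Gamma\rho N\ge\rho\,(L+\Gamma(N-L))$. □

With $\ell/N\to\Phi$ and $L/N\to0.73$, the bound tends to $1.2695\ldots$, in agreement with the value of about $1.27$ in [4].

## 4. Upper Bound

From now on the capacity is scaled to $1$ and sizes are arbitrary reals in $(0,1]$. We prove the following lemma at the end of Section 4.6.

**Lemma 2.** *Algorithm MIX of Section 4.2 satisfies $\mathbb E[MIX(\sigma)]\ge\frac34OPT(\sigma)$ for every $\sigma$.*

### 4.1 One Fair Coin Is Not Enough

An equal mixture of two deterministic algorithms, as used in [3], cannot have ratio below $\sqrt2$. Let $t=1/\sqrt2$ and present the sizes $t$ and $1-t+\varepsilon$. Unless both algorithms hold the first item, their average is at most $(1+\varepsilon)/2$, while the optimum is $t$. If both hold it, a third item of size $t-\varepsilon$ makes the optimum $1$, and neither gains more than $t$.

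We therefore mix four strategies, with probabilities that depend on the input seen so far.

### 4.2 The Algorithm

An item is *light* if its size is at most $1/4$, and *heavy* otherwise. A heavy item is *medium* if its size is at most $1/2$, and *large* otherwise.

We define a deterministic *copy* for each $\theta\in[0,1)$. Algorithm MIX draws $\theta$ uniformly once and follows that copy. Averages over copies are taken with respect to $\theta$. They depend only on the input, so every copy can compute them.

All copies start in *regular mode*. In this mode, each copy holds all light items received so far and a set of heavy items called its *core*. The copies may switch, all at once and permanently, to *greedy mode*. There each copy always chooses a largest available set, with a fixed rule for ties.

---

**Algorithm MIX: processing an item $u$ in regular mode.**

1. Let $W$ be the average, over the copies, of the largest size of an available set. If $W\ge3/4$, switch to greedy mode, starting with $u$.
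2. Otherwise, compute new cores by the rules below. A light item changes no core.
3. If some new core together with all light items is infeasible, switch to greedy mode, starting with $u$. Otherwise, every copy keeps its new core and all light items.

---

**Phases.** *Phase 1* lasts as long as the heavy items pairwise conflict. In this phase, large items are labeled *long*, and the medium item, if there is one, is labeled *short*.

*Phase 2* begins with the first heavy item that fits with an earlier heavy item. From this item on, a heavy item is labeled short if it fits with the smallest earlier heavy item, and long otherwise. Labels never change.

**Groups.** Let $\lambda$ be the largest size of a heavy item received so far in Phase 1, or $0$ if there is none. Thus $\lambda$ is constant in Phase 2. Because of Step 1, $\lambda<3/4$. Define
$$(b,c)=\begin{cases}\left(\dfrac12,\ \dfrac12\right)&\text{if }\lambda\le\dfrac23,\\[2mm] \left(\dfrac38,\ \dfrac{\lambda}{4(2\lambda-1)}\right)&\text{if }\lambda>\dfrac23,\end{cases}\qquad a=1-b-c.$$
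The copies form four groups.

| Group | Range of $\theta$ | Probability |
|---|---|---|
| LOW | $[0,1/4)$ | $1/4$ |
| HIGH | $[1/4,c)$ | $c-1/4$ |
| MAX | $[c,1-b)$ | $a$ |
| GUARD | $[1-b,1)$ | $b$ |

The group MAX is empty if $\lambda\le2/3$, and statements about it are then vacuous.

**Cores.**

- **LOW** holds the smallest heavy item in Phase 1. In Phase 2 it holds the two smallest short items.
- **HIGH** holds the smallest heavy item in Phase 1, and starts Phase 2 with the first two short items. When another short item arrives, it sorts that item and its core as $u_1,u_2,u_3$ in increasing order. It keeps $\{u_2,u_3\}$ if these two fit, and $\{u_1,u_2\}$ otherwise.
- **MAX** holds the largest heavy item of Phase 1, whose size is $\lambda$.
- **GUARD** holds the smallest long item, if there is one. Otherwise it holds all heavy items while there are at most two, and afterwards the two largest of the first three.

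Lemma 5 will show that these rules can be carried out online.

### 4.3 Basic Inequalities

**Lemma 3.** *Let $C$ be a feasible set of heavy items, and consider light items of total size $S$. Some of the light items can be added to $C$ to give a feasible set of size at least $\min\{|C|+S,\ 3/4\}$.*

*Proof.* Add light items one by one. If one does not fit, the size already exceeds $3/4$. □

For the analysis, put
$$q=\frac1{4c},\qquad \eta=\frac{(2q-1)(2-3q)}{q}.$$
So $q$ is the share of LOW within LOW and HIGH together.

**Lemma 4.** *The parameters $b$ and $c$ are nonincreasing in $\lambda$. They satisfy $0\le a\le\frac14$, $\frac38\le b\le c\le\frac12$, and $\frac12\le q\le\frac23$. Moreover,*
$$0\le\eta\le\tfrac19,\qquad 1+\eta\le2q,\qquad \eta\left(\tfrac{11}4-q\right)\le\tfrac34-q.\tag{1}$$
*Let $\ell>1/2$ and $m\le1/2$. If $\lambda>2/3$, assume also that $\ell\le\lambda$ and $m\ge1-\lambda$. Then*
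$$a\lambda+b\ell+c(1-\ell)\ge\max\left\{\tfrac12,\tfrac34\lambda\right\},\tag{2}$$
$$a\lambda+b(1-m)+c\left(2m+(1+\eta)\left(\tfrac12-m\right)\right)\ge\tfrac34.\tag{3}$$

*Proof.* The first assertions hold because $\lambda/(4(2\lambda-1))$ decreases from $1/2$ to $3/8$ on $[2/3,3/4]$.

(I) We prove (1). Since $0\le(2-3q)/q\le1$, we have $0\le\eta\le2q-1$. With $q=3/5+t$, where $|t|\le1/10$,
$$q(3-4q)-(2q-1)(2-3q)(11-4q)=\tfrac2{125}+\tfrac2{25}t+\tfrac{234}5t^2-24t^3>0.$$
This gives the last inequality of (1). It implies $\eta\le(3-4q)/(11-4q)\le1/9$.

(II) Let $\lambda\le2/3$. Then $a=\eta=0$ and $b=c=1/2$, so (2) and (3) hold with equality.

(III) Let $\lambda>2/3$. The left side of (2) is nonincreasing in $\ell$. At $\ell=\lambda$ it equals $\lambda-c(2\lambda-1)=3\lambda/4>1/2$.

The left side of (3) is affine in $m$, so it suffices to check the two endpoints. At $m=1/2$ it equals
$$\frac34+\frac{(4\lambda-3)^2}{16(2\lambda-1)}.$$
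For $m=1-\lambda$, note that $\eta=\frac{(3\lambda-2)(3-4\lambda)}{\lambda(2\lambda-1)}$. The left side then equals
$$\lambda+c\left(\tfrac32-2\lambda\right)+c\eta\left(\lambda-\tfrac12\right)=\lambda+\frac{(3-4\lambda)\big(\lambda+(3\lambda-2)\big)}{8(2\lambda-1)}=\frac34.\qquad\square$$

### 4.4 Structure of the Cores

Call an item *ordinary* if it arrives in regular mode and has $W<3/4$. A prefix of the input is ordinary if all its items are. The cores *after* such a prefix are those computed in Step 2 for its last item, even if Step 3 then switches to greedy mode.

**Lemma 5.** *The following hold after every ordinary prefix.*

*(i) Every long item is large and conflicts with every other heavy item.*

*(ii) Every copy's new core was available to it when the last item arrived.*

*(iii) The cores of GUARD and MAX have size less than $3/4$.*

*Proof.* We use induction on the prefix. Only a heavy last item $u$ needs attention. Since $\{u\}$ is available to all copies, $|u|<3/4$.

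(I) We show that $u$ conflicts with every earlier long item. Suppose not, and consider the cores and parameters before $u$. GUARD holds the smallest long item, of size $\ell$ say, and can reach $\ell+|u|$.

LOW and HIGH can reach at least $1-\ell+|u|$. In Phase 1, they hold an item of size in $(1-\ell,\ell]$ and can add $u$. In Phase 2, they already hold two items that conflict with the long item. Their total size exceeds $2(1-\ell)\ge1-\ell+|u|$.

If $a=0$ or $\lambda+|u|\le1$, then (2) gives $W\ge\frac12+|u|>\frac34$. Otherwise, MAX can keep its item, and (2) gives
$$W\ge\tfrac34\lambda+(1-a)|u|>\tfrac34\lambda+\tfrac34(1-\lambda)=\tfrac34.$$
Both cases contradict the assumption that $u$ is ordinary.

It follows that the first item of Phase 2 fits with a medium item of Phase 1, which is the smallest earlier heavy item. Hence a long item of Phase 2 conflicts with a medium item and is large. By definition, a long item also conflicts with all earlier heavy items. This proves (i).

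(II) The groups change only when $u$ increases $\lambda$. Since $b$ and $c$ do not increase, a copy that changes group moves to MAX, whose new core is $\{u\}$.

At the start of Phase 2, LOW and HIGH hold the medium item of Phase 1, and the new short item fits with it. Afterwards the pair of LOW can only shrink. The pair $\{u_1,u_2\}$ in the rule of HIGH is no larger than its old core. So both rules give available sets.

For GUARD, the only cases to check are those where no long item has arrived and $u$ is the second or third heavy item. Then all copies hold all earlier heavy items, so every feasible pair of heavy items has size less than $3/4$. Each heavy item belongs to such a pair, so all of them are medium. Hence the pair prescribed for GUARD is feasible and has size less than $3/4$. This proves (ii) and (iii). □

By Lemma 5(i), all medium items are short. In particular, LOW always holds the smallest heavy item in Phase 2.

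**Lemma 6.** *No three heavy items of an ordinary prefix form a feasible set.*

*Proof.* Let $u$ be the first item that completes a feasible heavy triple. The three items are medium, and Phase 2 began before $u$. Let $v$ be the smallest heavy item up to and including $u$, and put $\mu=|v|$. LOW holds the two smallest short items, so it can add $u$ and reach at least $3\mu$.

We claim that every other copy can reach at least $1-\mu$. A copy holding a long item already has this much, by Lemma 5(i). Any other copy holds a pair $C$. If $C$ contains a large item or $C\cup\{u\}$ is feasible, the copy can reach more than $3/4>1-\mu$.

Otherwise, $C\cup\{u\}$ consists of three medium items of total size more than $1$. If $v$ is one of them, the other two fit and have total size more than $1-\mu$. If not, $C\cup\{v\}$ is a triple of earlier items and is therefore infeasible, so $|C|>1-\mu$. This proves the claim.

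Consequently $W\ge\frac14\cdot3\mu+\frac34(1-\mu)=\frac34$, a contradiction. □

Call a prefix *crowded* if its heavy items do not form a feasible set. An ordinary prefix that is not crowded has at most two heavy items, and every core contains all of them.

Now let an ordinary prefix reach Phase 2, and let $m\le1/2$ be the smallest size of a heavy item in the whole prefix. At every time in Phase 2 at which the items received so far are crowded,
$$\text{the cores of GUARD and MAX have size greater than }1-m.\tag{4}$$
For a long item, this follows from Lemma 5(i). For the two largest of the first three heavy items, it follows from Lemma 6, since the smallest heavy item lies outside that pair.

### 4.5 Value of the Cores

**Lemma 7.** *Let $V$ be the average size of the cores after an ordinary prefix. Then $V\ge\frac34|C|$ for every feasible set $C$ of heavy items of the prefix.*

*Proof.* The claim is immediate if the prefix is not crowded, so assume that it is.

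(I) Suppose that the prefix ends in Phase 1. Then $|C|\le\lambda$, and a long item exists. Let $\ell$ be the size of the smallest one. The smallest heavy item has size greater than $1-\ell$, so (2) gives $V\ge\frac34\lambda$.

(II) Suppose that the prefix ends in Phase 2. Let $m>1/4$ be as in (4), and put $s=\frac12-m$. If $a>0$, then (4) gives $m>1-\lambda$. Thus (3) applies in all cases.

If $C$ has at most one item, then $|C|<3/4$, and (4) gives
$$V\ge(1-c)(1-m)+2cm\ge\tfrac34-\tfrac c4\ge\tfrac58>\tfrac34|C|.$$
By Lemmas 5 and 6, it remains to treat a pair of short items. We do this in four steps.

(II-i) *An inequality at each short arrival.* Suppose that a short item $u$ arrives in Phase 2. Suppose also that LOW and HIGH have available sets of sizes at least $2m+e_1$ and $2m+e_2$, respectively. We claim that
$$qe_1+(1-q)e_2<(1+\eta)s.\tag{5}$$
If $u$ is the second heavy item, all copies have the same knapsack. Then $e_1,e_2<\frac34-2m<s$, which gives (5). Otherwise the items so far are crowded. By (4) and Lemma 5(ii),
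$$\tfrac34>W\ge a\lambda+b(1-m)+c\big(2m+qe_1+(1-q)e_2\big).$$
Comparing this with (3) proves (5).

Applying (5) to the first item of Phase 2 with $e_1=e_2=0$ shows that $s>0$. Define the *rank* of a heavy item $v$ as $(|v|-m)/s\ge0$. A pair with rank sum $z$ has size $2m+sz$, so it is feasible exactly when $z\le2$.

We can now restate (5). If LOW and HIGH have available pairs with rank sums at least $z_1$ and $z_2$, then
$$qz_1+(1-q)z_2<1+\eta.\tag{6}$$

(II-ii) *Every short item has rank less than $1+\eta$.* For the first two short items, (6) shows that even their rank sum is less than $1+\eta$.

Suppose that a later short item $u$ has rank $x\ge1+\eta$. It fits with the smallest earlier heavy item, which LOW holds. Hence $x\le2$, and we may take $z_1=x$.

If $u$ fits with an item in the core of HIGH, we may take $z_2=x$, contradicting (6). Otherwise both items of that core have rank greater than $2-x$, and we may take $z_2=2(2-x)$. The affine function $qx+2(1-q)(2-x)$ equals $2-q\ge4/3$ at $x=1$ and $2q$ at $x=2$. By (1), it is at least $1+\eta$ on $[1,2]$. This again contradicts (6).

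(II-iii) *The core of HIGH.* Call a short item *tall* if its rank exceeds $1-\eta$. By (II-ii), a short item that is not tall fits with every other short item. We show by induction that the following hold throughout Phase 2.

- The tall items pairwise conflict.
- If there is no tall item, HIGH holds the two largest short items.
- Otherwise, HIGH holds the smallest tall item and the largest short item that is not tall.

The first two short items have rank sum less than $1+\eta\le2(1-\eta)$. So at most one of them is tall, and the statements hold initially.

Let a further short item $u$ arrive. If at most one item among $u$ and the core of HIGH is tall, then the two largest of these three fit. HIGH keeps them, and the statements are preserved.

Otherwise $u$ is tall and HIGH holds the smallest earlier tall item $v$. If $u$ and $v$ fit, we may take $z_1=1-\eta$ and $z_2=2(1-\eta)$. The left side of (6) is then
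$$(2-q)(1-\eta)\ge\tfrac43\cdot\tfrac89>\tfrac{10}9\ge1+\eta,$$
which is impossible. So $u$ conflicts with $v$, and hence with all earlier tall items. HIGH discards the larger of $u$ and $v$, and the statements are again preserved.

(II-iv) *Comparison with $C$.* Let the items of $C$ have ranks $x\ge y$, and put $h=\min\{x,1-\eta\}$. Since the two items fit, the one of rank $y$ is not tall. By (II-iii), once both have arrived, the core of HIGH always has rank sum at least $h+y$.

When the later of the two arrives, LOW can pair it with the smallest earlier heavy item. So (6) applies with $z_1=y$ and $z_2=h+y$, and gives
$$y<w,\qquad\text{where }w=1+\eta-(1-q)h.\tag{7}$$
At the end of the prefix, (4), (3), and the identity $c(1-q)=c-\frac14$ give
$$V\ge a\lambda+b(1-m)+2cm+c(1-q)s(h+y)\ge\tfrac34-s\left(cw-\left(c-\tfrac14\right)y\right).$$
Since $|C|=1-s(2-x-y)$, it follows from (7) that
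$$V-\tfrac34|C|\ge s\left(\tfrac32-\tfrac34x-cw-(1-c)y\right)\ge s\left(\tfrac32-\tfrac34x-w\right).$$
The quantity $\frac34x+w$ is increasing in $x$, because $1-q<3/4$. Using $x<1+\eta$ and then (1), we obtain
$$\tfrac34x+w\le\tfrac74(1+\eta)-(1-q)(1-\eta)=\tfrac34+q+\eta\left(\tfrac{11}4-q\right)\le\tfrac32.$$
Hence $V\ge\frac34|C|$. □

### 4.6 Light Items

It remains to analyze a switch made in Step 3. We first show that it can occur in only one situation.

**Lemma 8.** *Suppose that an item $u$ causes a switch in Step 3. Let $S$ be the total size of the light items up to and including $u$. Then $u$ is light, the algorithm is in Phase 1, a long item exists, and $\lambda+S>1$. Moreover, the smallest heavy item has size $\mu$ with $\mu+S<3/4$.*

*Proof.* The prefix ending with $u$ is ordinary. If it is not crowded, all new cores coincide, and Lemma 3 gives $W\ge3/4$. So the prefix is crowded. Say that a group *overflows* if the size of its new core plus $S$ exceeds $1$.

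(I) Suppose that the prefix ends in Phase 2. By (4), every new core has size greater than $1/2$. Hence $S<1/4$, since otherwise Lemma 3 gives $W\ge3/4$. By Lemma 5(iii), neither GUARD nor MAX overflows.

If LOW does not overflow, then only HIGH does. Let $C$ be its new core, so that $S>1-|C|$. All other copies can keep their new cores and all light items, and they have probability at least $3/4$. By Lemma 7,
$$W\ge V+\tfrac34S>\tfrac34|C|+\tfrac34(1-|C|)=\tfrac34.$$

If LOW overflows, then the new cores of both LOW and HIGH have size greater than $1-S$. Using $c\le1/2$, and (3) with $m=1/2$, we get
$$W\ge c(1-S)+a\lambda+\tfrac b2+(1-c)S\ge a\lambda+\tfrac b2+c\ge\tfrac34.$$
Both cases contradict $W<3/4$.

(II) So the prefix ends in Phase 1. It is crowded, so a long item exists. Every core has size at most $\lambda$, and therefore $S>1-\lambda>1/4$. By Lemma 3, every copy to which a large item is available can reach $3/4$.

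If $u$ were heavy, then either $u$ or all earlier heavy items would be large. A large item would then be available to every copy, giving $W\ge3/4$. Hence $u$ is light.

GUARD and MAX can reach $3/4$, so LOW and HIGH cannot. Lemma 3 now gives $\mu+S<3/4$. □

**Lemma 9.** *If a switch occurs in Step 3 on input $\sigma$, then $\mathbb E[MIX(\sigma)]\ge\frac34OPT(\sigma)$.*

*Proof.* Use the notation of Lemma 8, with the groups and parameters fixed at the time of the switch. Let $\ell$ be the size of the smallest long item. By Lemma 7, $V=a\lambda+b\ell+c\mu\ge\frac34\lambda$.

In greedy mode, the size of a knapsack never decreases. GUARD and MAX have at least $3/4$ after the first greedy step. LOW and HIGH behave identically, and at that step they keep their medium item and all light items. If they ever reach $3/4$, we are done. Assume that they do not.

Then they can add every later light item, and they do so. Furthermore, no later item is heavy. Indeed, consider the first such item. It has size greater than $1/2$ either alone or together with their medium item, with which it then fits. Since $S>1/4$, Lemma 3 would let them reach $3/4$.

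Thus all later items are light. Let $\tau$ be their total size. LOW and HIGH end with $\mu+S+\tau$.

An optimal set contains at most one heavy item. If it contains no large item, then $OPT(\sigma)\le\mu+S+\tau<3/4$, and every copy has at least this much.

Otherwise, it contains a large item of size in $[\ell,\lambda]$. Let $P\le S$ be the total size of its light items that arrived up to and including $u$. Then $\ell+P\le1$, so GUARD has at least $\ell+P$ after the first greedy step.

(I) If $P>1-\lambda$, then
$$\mathbb E[MIX(\sigma)]\ge V+(1-a)P\ge\tfrac34\lambda+\tfrac34(1-\lambda)=\tfrac34.$$

(II) If $P\le1-\lambda$, then MAX has at least $\lambda+P$ after the first greedy step. Put $g=\min\{\tau,\ 1-\lambda-P\}\ge0$. Then $OPT(\sigma)\le\lambda+P+g$. Also $S-P\ge g$, because $S>1-\lambda$. Since $c\ge3/8$,
$$\mathbb E[MIX(\sigma)]\ge V+P+c(S-P+\tau)\ge\tfrac34\lambda+P+2cg\ge\tfrac34OPT(\sigma).\qquad\square$$

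*Proof of Lemma 2.* By Lemma 5(ii) and Step 3, every copy is a valid online algorithm.

If a switch occurs in Step 1, the final average is at least $W\ge\frac34\ge\frac34OPT(\sigma)$. If a switch occurs in Step 3, Lemma 9 applies.

Otherwise the whole input is ordinary, and every copy holds all light items, of total size $S$ say. Let $C$ be the set of heavy items in an optimal solution. By Lemma 7,
$$\mathbb E[MIX(\sigma)]=V+S\ge\tfrac34|C|+S\ge\tfrac34OPT(\sigma).\qquad\square$$

## 5. Concluding Remarks

We have lowered the randomized upper bound for unweighted items from $10/7$ to $4/3$. The same algorithm beats the optimal deterministic ratio for $N=7$ and all $N\ge9$. For the other values of $N$, our bound is not smaller than that of Theorem 1.

The gap between about $1.27$ and $4/3$ remains open. Our analysis uses the target $3/4$ in an essential way: any feasible set of three heavy items, or of one medium and one large item, already reaches it. A smaller ratio would have to handle such sets when they fall short.

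It would also be interesting to determine $R_N^{\rm rand}$ for each $N$, and to know whether ratio $4/3$ can be attained with a constant number of random bits.
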